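# How Much Exploration Does a Diverse Sampler Buy in Online RLHF?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online *reinforcement learning from human feedback* (RLHF), the learner's response is compared with one drawn from a *sampler* that stays frozen for long periods. The preference-regret bound for DEPO assumes that these comparisons are diverse, yet it remains exponential in the reward scale $S$. We determine how much of this exponential diversity can remove. If diversity holds only on average over prompts, $e^{\Omega(S)}$ rounds are needed. If it holds at each prompt, $\exp\Theta(\sqrt{S\log S})$ rounds are necessary and sufficient. If the sampler covers polynomials of degree $k$ in the features, the answer is $\exp\Theta_k((S\log^kS)^{1/(k+1)})$. The best frozen sampler needs $\exp\Theta(\log^2S)$ rounds, so no frozen sampler gives polynomial dependence on $S$.

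## 1 Introduction

Online RLHF aligns a language model using preference labels collected during training. Several exploration methods draw one response from the current policy and the other from a sampler, such as a reference model or an old checkpoint (Xie et al., 2024; Chen et al., 2025). Under the Bradley–Terry model, a comparison between responses of very different reward is almost deterministic and says little about the size of the gap. This is why regret bounds contain factors exponential in the reward scale $S$.

Z.-Y. Zhang et al. (2026) propose *data-dependent exploration for preference optimization* (DEPO). They measure the hardness of a task by its *representation diversity* $\gamma$, a lower bound on the second-moment matrix of the pairwise features. Their exploration cost is $\tilde O(e^{O(S)}\sqrt d(\sqrt{T/\gamma}+\gamma^{-2}))$. Diversity enters the polynomial factor and leaves the exponential unchanged.

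We ask whether diversity can also reduce the exponential. Rewards lie in an interval of length $S$, so a sampler that produces many different responses must often produce two of similar reward. Such pairs are informative. Only parameter errors that are nearly constant on each band of similar rewards can escape them, and a richer sampler leaves fewer such errors.

We make this argument sharp. The table gives the worst-case number of rounds needed to bring the average preference regret below a small constant. The dimension, the coverage constants and the log-size of the reward class are polynomial in $S$.

| Frozen sampler | Rounds necessary and sufficient |
|---|---|
| Diverse on average over prompts | $\exp\Theta(S)$ |
| Diverse at each prompt | $\exp\Theta(\sqrt{S\log S})$ |
| Covers degree-$k$ polynomials at each prompt | $\exp\Theta_k\big((S\log^kS)^{1/(k+1)}\big)$ |
| Chosen optimally from the features | $\exp\Theta(\log^2S)$ |

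To our knowledge, these are the first matching subexponential bounds against a frozen sampler for arbitrary response sets.

## 2 Preliminary

This section fixes the model and the performance measure. The response set $\mathcal Y$ is finite, and no bound depends on its size. We take $S\ge3$ and $T\ge2$.

**Assumption 1 (Linear Bradley–Terry model).** The reward is $r^*(x,y)=\langle\theta^*,\phi(x,y)\rangle$ for a known $\phi$ with values in $\mathbb R^d$. The pairwise feature $\psi(x,y,y')=\phi(x,y)-\phi(x,y')$ has norm at most $1$. Response $y$ is preferred to $y'$ with probability $\sigma(\langle\theta^*,\psi(x,y,y')\rangle)$, where $\sigma(u)=1/(1+e^{-u})$.

**Assumption 2 (Finite class).** The parameter $\theta^*$ lies in a known finite set $\Theta\subset\{\theta:\|\theta\|\le S\}$. We write $\iota=\log(|\Theta|T)$.

**Preference regret.** In round $t$ the learner sees $x_t\sim\rho$ and chooses $y_t$. The sampler independently draws $y'_t\sim\mu_t(\cdot\mid x_t)$, and the learner observes $y_t'$ and the label. The sampler may depend on earlier rounds. It is *frozen* if $\mu_t=\mu$ for all $t$. Let $y_\theta$ maximize $\langle\theta,\phi(x_t,\cdot)\rangle$, and define

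$$W_{t,\theta}(y)=\mathbb E_{y'\sim\mu_t(\cdot\mid x_t)}\,\sigma(\langle\theta,\psi(x_t,y,y')\rangle),\qquad \mathrm R_{\rm pref}(T)=\mathbb E\sum_{t=1}^T\big[W_{t,\theta^*}(y_{\theta^*})-W_{t,\theta^*}(y_t)\big].$$

As in Chen et al. (2025), the comparator is the unregularized optimum.

**Representation diversity.** With $\psi_t=\psi(x_t,y_t,y_t')$, a task is *$\gamma$-diverse* if $\mathbb E[\psi_t\psi_t^\top\mid\text{earlier rounds}]\succeq\gamma I$ (Z.-Y. Zhang et al., 2026). This expectation averages over the prompt. Taking traces shows that $\gamma\le1/d$.

## 3 Algorithm and Theory

We first define higher-order coverage and show what it reveals about the reward. The algorithm and its guarantees follow.

### 3.1 Higher-order Coverage

**Definition 1.** A sampler $\mu$ is *$(k,C)$-covering* if, for every prompt $x$ and every polynomial $p$ of degree at most $k$,

$$\max_{y}p(\phi(x,y))^2\le C\,\mathbb E_{y\sim\mu(\cdot\mid x)}\,p(\phi(x,y))^2 .$$

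**Remark 1.** Suppose two independent draws from $\mu$ satisfy $\mathbb E[\psi\psi^\top\mid x]\succeq\gamma I$ at each prompt. Then $\mu$ is $(1,1+2/\gamma)$-covering. Indeed, $p=a+\langle w,\phi-\mathbb E\phi\rangle$ has $|p|\le|a|+\|w\|$ and $\mathbb Ep^2\ge a^2+\gamma\|w\|^2/2$.

Covering samplers exist for every $k$. By Kiefer and Wolfowitz (1960), every $n$-dimensional space of functions on a finite set admits a distribution with $\max f^2\le n\,\mathbb Ef^2$ for all $f$ in the space. This gives $C\le\binom{d+k}{k}$. Mixing that design with weight $\varepsilon$ into any policy gives a $(k,C/\varepsilon)$-covering sampler.

### 3.2 What Unsaturated Comparisons Reveal

Fix a band width $\ell\in[1,S]$, and set

$$K=8S,\qquad M=\lceil S/\ell\rceil,\qquad \tau=C^{-2}K^{-27k}.$$

Let $N$ be either of the following:

$$\text{(a)}\ \ N=K^{6k^2\lceil M^{1/k}\rceil};\qquad\text{(b)}\ \ N=M^{\log_2(4K)},\ \text{ allowed if } k\ge2\lceil16\log(4M)\rceil.\tag{1}$$

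**Lemma 1.** *Fix a prompt and a $(k,C)$-covering sampler $\mu$. Define*

$$A=\mathbb E_{y,y'\sim\mu}\big[\psi\psi^\top\mathbf 1\{|\langle\theta^*,\psi\rangle|\le\ell\}\big],\qquad\mathcal U=\{u:\|u\|\le2S,\ u^\top Au\le\tau\}.$$

*If every two members of a set of responses satisfy $\max_{u\in\mathcal U}\langle u,\psi(x,y,y')\rangle>1/2$, then the set has at most $N$ members.*

**Remark 2.** The set $\mathcal U$ contains the parameter errors that unsaturated comparisons barely detect. It can be long in about $S/\ell$ directions, so the reward need not be estimable. The lemma says that the responses nevertheless fall into only $N$ types with respect to these errors. The number $N$ does not depend on $d$ or $C$.

### 3.3 Data-dependent Exploration

Let $L_t(\theta)$ be the log-likelihood of the first $t$ labels. Starting from $\Theta_1=\Theta$, define confidence sets and a data-dependent radius:

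$$\Theta_{t+1}=\{\theta\in\Theta_t:L_t(\theta)\ge\max_{\Theta_t}L_t-\iota\},\qquad b_t(y,y')=\max_{\theta,\theta'\in\Theta_t}\langle\theta-\theta',\psi(x_t,y,y')\rangle .$$

The radius $b_t$ is a pseudometric on $\mathcal Y$. When it distinguishes too many responses, the learner imitates the sampler. Otherwise it takes a Feel-Good Thompson sampling step (T. Zhang, 2022) with the win-rate bonus $G_t(\theta)=W_{t,\theta}(y_\theta)$.

**Algorithm 1.** Set $D=1100\,dNS$ and $\alpha=\min\{1,\sqrt{\iota/(DT)}\}$. In each round $t$:

1. Observe $x_t$.
2. If more than $N$ responses are pairwise at $b_t$-distance greater than $1$, draw $y_t\sim\mu_t(\cdot\mid x_t)$. This is a *coverage round*.
3. Otherwise the round is *optimistic*. Play $y_t=y_{\theta_t}$, where $\theta_t$ is drawn from
$$\nu_t(\theta)\propto\mathbf 1\{\theta\in\Theta_t\}\exp\Big(\tfrac12L_{t-1}(\theta)+\alpha\sum_{s<t,\ s\text{ optimistic}}G_s(\theta)\Big).$$
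4. Observe $y_t'$ and the label, and compute $\Theta_{t+1}$.

### 3.4 Regret Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, if every $\mu_t$ is $(k,C)$-covering, then Algorithm 1 satisfies*

$$\mathrm R_{\rm pref}(T)\le100\sqrt{dNST\iota}+C^2K^{31k}e^{2\ell}\,d\,\iota\log(1+T)+3 .$$

**Corollary 1.** *Suitable choices of $\ell$ give the following bounds.*

*(a) For fixed $k$,*
$$\mathrm R_{\rm pref}(T)\le\exp\!\big(O_k((S\log^kS)^{1/(k+1)})\big)\,\big(\sqrt{dT\iota}+C^2d\,\iota\log T\big).$$

*(b) For fixed $k$ and $4\le\log T\le S$,*
$$\mathrm R_{\rm pref}(T)\le C^2d\,\iota\sqrt T\,\exp\!\big(O_k((S/\log T)^{1/k}\log S)\big).$$

*(c) Every feature map admits a frozen sampler, depending only on $\phi$ and $S$, for which*
$$\mathrm R_{\rm pref}(T)\le S^{O(\log S)}\sqrt{dT\iota}+(dS)^{O(\log S)}\iota\log T.$$

**Remark 3.** Under per-prompt $\gamma$-diversity, part (a) gives $e^{O(\sqrt{S\log S})}(\sqrt{dT\iota}+d\iota\gamma^{-2}\log T)$, where the DEPO bound has $e^{O(S)}$. The results extend to the whole ball $\|\theta\|\le S$ with $\iota=O(d\log(ST))$. Replacing $\theta^*$ by its nearest point in a $T^{-2}$-net changes each label probability by at most $T^{-2}/4$, and hence the regret by $O(1)$.

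## 4 Lower Bounds

The next results show that each exponent is optimal up to a constant factor, which may depend on $k$. They hold for every learner, for the worst $\theta^*\in\Theta$, even if the learner knows $\phi$, $\rho$, $\Theta$ and the sampler.

### 4.1 Samplers with Coverage of Order $k$

**Theorem 2.** *Fix $k\ge1$. There is $c_k>0$ such that the following holds for all large $S$ and all $2\le T\le\exp(S^{0.9})$. Some task with $d=O(S)$, $|\Theta|\le3T$ and a frozen $(k,S^{O_k(1)})$-covering sampler forces*

$$\mathrm R_{\rm pref}(T)\ge\tfrac1{100}\min\Big\{T,\ \sqrt T\exp\!\big(c_k(S/\log T)^{1/k}\log S\big)\Big\}.$$

*If $\log T\le c_k(S\log^kS)^{1/(k+1)}$, the regret is at least $T/100$. In that case the task has a single prompt and is $S^{-O_k(1)}$-diverse for every learner.*

Thus Corollary 1(a) gives the right length for the initial period of linear regret. Corollary 1(b) gives the right order for the logarithm of the coefficient of $\sqrt T$ afterwards, up to $T=\exp(S^{0.9})$.

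### 4.2 Optimal Samplers and Averaged Diversity

**Theorem 3.** *There is $c>0$ such that the following hold for all large $S$.*

*(a) Some single-prompt task with $d\le S$ and $\log|\Theta|=O(\log^2S)$ forces $\mathrm R_{\rm pref}(T)\ge T/100$ for all $T\le\exp(c\log^2S)$ and every frozen sampler. The learner may choose the sampler, possibly at random.*

*(b) Some task with $d=\lceil S\rceil$, $\log|\Theta|=O(S)$ and a frozen sampler is $1/(100d)$-diverse for every learner, yet forces $\mathrm R_{\rm pref}(T)\ge T/25$ for all $T\le e^{cS}$.*

**Remark 4.** Part (b) shows that an exponential factor is unavoidable for frozen samplers under DEPO's own condition, even when $\gamma$ has the largest possible order. For a periodically refreshed sampler, the lower bounds apply until the first refresh.

Chen et al. (2025, Theorem 3.4 in the arXiv version) state an average preference regret of $\tilde O(\sqrt{dS\log|\Theta|/T})$ against an arbitrary fixed sampler, plus a term that vanishes with the KL coefficient. That statement cannot hold in this generality. By part (a), it fails even for the best sampler.

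## 5 Related Work

**Exploration in online RLHF.** Preference regret against a sampler is due to Chen et al. (2025), and the diversity condition studied here to Z.-Y. Zhang et al. (2026). Kim et al. (2026) use a precomputed, variance-minimizing design as a sampler. When the learner selects both responses, C. Zhang et al. (2026) and Ben Yahmed et al. (2026) remove the exponential from the leading term of the reward regret and keep an additive $e^{O(S)}$ term.

**Logistic bandits.** A deterministic frozen sampler turns our problem into a logistic bandit. There, Faury et al. (2020) and Abeille et al. (2021) move the exponential into a lower-order term. Dong et al. (2019) show that one good action can hide among exponentially many saturated ones. Our lower bounds start from their idea, and must also keep that action hidden from a sampler that covers the feature space. The $\sqrt T$ part of Theorem 2 uses the trade-off known as apple tasting (Helmbold et al., 2000).

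**Techniques.** The optimistic rounds are analyzed by decoupling (Russo and Van Roy, 2016; T. Zhang, 2022), and the coverage rounds by a determinant potential (Abbasi-Yadkori et al., 2011). Inference from pairs of nearby value appears in Kane et al. (2017). Powering to obtain a near-identity matrix follows Alon (2009). Theorem 3(a) uses the polynomial designs of Nisan and Wigderson (1994). The new ingredients are Lemma 1 and the constructions that match it.

## 6 Conclusion

The cost of a frozen sampler is governed by the degree of the polynomials it covers at each prompt. Degree one already makes the cost subexponential in $S$. Logarithmic degree makes it quasi-polynomial, which is the limit. These results are statistical and asymptotic in $S$. Algorithm 1 enumerates $\Theta$ and solves a packing problem, and we have not optimized the constants or the polynomial dependence on $d$ and $C$.

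## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput., 2009.
- A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. Comment. Math. Helv., 1962.
- M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
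- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Inform. Comput., 2000.
- D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci., 1994.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- T. Xie, D. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah, A. Rakhlin. Exploratory preference optimization. arXiv:2405.21046, 2024.
- C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.
- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
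- Z.-Y. Zhang, Y. Tang, J. Zhang, L. Ma, M. Sugiyama. Data-dependent exploration for online reinforcement learning from human feedback. arXiv:2605.04477, 2026.

## A Appendix

The technical lemmas come first, followed by the proofs of the three theorems.

### A.1 Technical Lemmas

In Lemmas 2 and 3, $Z$ is a subset of the unit ball of $\mathbb R^m$, $m\le M$, whose points are pairwise at distance at least $1/K$. Note that $K\ge24$ and $M+1\le K$.

**Lemma 2 (Splitting).** *Let $s\ge1$, $\delta\in(0,1/2)$ and $|Z|>K^{2s}$. There are subsets $Z_0,\dots,Z_s$ of $Z$ and affine functions $f_0,\dots,f_s$ such that*

$$|Z_j|\ge(\delta K^{-11})^s|Z|,\qquad|f_i-\mathbf 1\{i=j\}|\le\delta\ \text{ on }Z_j,\qquad\|\nabla f_i\|\le K^3 .$$

*In particular, $|f_i|\le K^4$ on the unit ball.*

**Proof.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of the uniform distribution on $Z$, padded with zeros. Suppose $\lambda_s<8K^{-5}$. The mean squared distance to the affine subspace through the mean, spanned by the top $s-1$ eigenvectors, is at most $m\lambda_s\le1/(32K^2)$. So half of $Z$ lies within $1/(4K)$ of this subspace. The projections of those points are $1/(2K)$-separated, and a volume bound gives $|Z|\le2(1+4K)^{s-1}\le K^{2s}$. This is a contradiction. Hence $\lambda_s\ge8K^{-5}$ and $s\le m$.

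Project $Z$ onto the top $s$ eigenvectors. Partition $[-1,1]^s$ into at most $n_0=(3K^4/\delta)^s$ cubes of side at most $\delta K^{-4}$. Each cube has diameter at most $\delta K^{-3}$. Call a cube *heavy* if it receives at least $K^{-6}|Z|/n_0$ points. The other cubes together receive at most a $K^{-6}$ fraction of $Z$.

Let $\omega$ be the width, in any given direction, of the projected points in heavy cubes. Bounding the variance in that direction gives $8K^{-5}\le\omega^2/4+4K^{-6}$, so $\omega\ge2K^{-3}$.

Choose a simplex of maximum volume with vertices among these points. It is nondegenerate because all widths are positive. Let $f_0,\dots,f_s$ be its barycentric coordinates. By maximality, $|f_i|\le1$ on all these points, so $\|\nabla f_i\|\le2/(2K^{-3})=K^3$. Let $Z_j$ consist of the points that project into the cube of vertex $j$. The first two claims follow from the mass and diameter of that cube. ∎

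**Lemma 3 (Robust interpolation).** *Let $|Z|>N$, with $N$ as in (1). For any $M$ points of $\mathbb R^m$, some polynomial $p$ of degree at most $k$ vanishes at those points, is $K^{5k}$-Lipschitz on the unit ball, and has $\max_Z|p|\ge1/2$.*

**Proof.** It suffices to find $z_0,\dots,z_M\in Z$ and polynomials $p_0,\dots,p_M$ of degree at most $k$, each $kK^{4k-1}$-Lipschitz on the unit ball, with

$$p_a(z_a)\ge\tfrac34,\qquad|p_a(z_b)|\le\tfrac1{4M}\quad(a\ne b).\tag{2}$$

Indeed, vanishing at $M$ points imposes $M$ linear conditions, so some $p=\sum_ac_ap_a$ with $\max_a|c_a|=1$ satisfies them. If $|c_a|=1$, then $|p(z_a)|\ge1/2$. The Lipschitz constant is at most $(M+1)kK^{4k-1}\le K^{5k}$.

*Case (a).* Let $s=\lceil M^{1/k}\rceil$ and $\delta=K^{-5k}$. Apply Lemma 2 recursively to build a tree of subsets with depth $k$ and branching $s+1$. Every set that is split has more than $K^{2s}$ points, because $(5k+11)(k-1)+2\le6k^2$.

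The tree has $(s+1)^k>M$ leaves. For $M+1$ leaves $a$, pick $z_a$ in the leaf and let $p_a$ be the product of the $k$ affine functions along its path. Then $p_a(z_a)\ge1-k\delta\ge3/4$. For $b\ne a$, the factor at which the paths diverge has absolute value at most $\delta$ at $z_b$. Hence $|p_a(z_b)|\le\delta K^{4(k-1)}\le1/(4M)$. The product rule gives the Lipschitz bound.

*Case (b).* Suppose that every ball of radius $r\in[1/K,2]$ centered in $Z$ contains at most $M$ points of $Z$ that are pairwise more than $r/2$ apart. Then the points of $Z$ in each such ball are covered by $M$ balls of radius $r/2$ centered in $Z$. Halving from $r=2$ until $r<1/K$ gives $|Z|\le M^{\log_2(4K)}$, a contradiction.

So for some $r\ge1/K$ there are $z_0,\dots,z_M\in Z$ with pairwise distances in $(r/2,2r]$. Take

$$p_a(z)=\Big(1-\frac{\|z-z_a\|^2}{4r^2}\Big)^j,\qquad j=\lceil16\log(4M)\rceil .$$

Then $p_a(z_a)=1$ and $0\le p_a(z_b)\le(15/16)^j\le1/(4M)$. On the unit ball, the base and its gradient are bounded by $K^2$. The Lipschitz constant is therefore at most $jK^{2j}\le kK^{4k-1}$. ∎

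**Proof of Lemma 1.** The rewards at the prompt lie in an interval of length $S$. Partition the responses into $M$ bands, each with reward range at most $\ell$. For bands of positive $\mu$-mass, let $w_j$ be the mass and $\Sigma_j$ the conditional covariance of $\phi$. Put $\Sigma=\sum_jw_j\Sigma_j$.

Pairs from the same band contribute to $A$, so $A\succeq\sum_jw_j^2\Sigma_j$. For $u\in\mathcal U$, the function $\langle u,\phi\rangle$ has range at most $2S$, so $u^\top\Sigma_ju\le S^2$. By Cauchy–Schwarz,

$$u^\top\Sigma u\le S\sum_jw_j\sqrt{u^\top\Sigma_ju}\le S\sqrt{M\tau}\le\eta^2,\qquad\eta:=C^{-1/2}K^{-6k}.$$

Let $Q=I/(4S^2)+\Sigma/\eta^2$ and $\tilde z(y)=Q^{-1/2}\phi(x,y)/(2S)$. These points have diameter at most $1$, and their average within-band covariance is at most $\eta^2I$. Since $u^\top Qu\le2$ on $\mathcal U$, two responses separated as in the lemma satisfy $\|\tilde z(y)-\tilde z(y')\|\ge\sqrt2/K$.

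Let $c_j$ be the band means of $\tilde z$. Their affine span $E$ has dimension less than $M$. For $c\in E$ and a unit vector $v$ orthogonal to $E$, the affine function $\langle v,\tilde z-c\rangle$ has mean square at most $\eta^2$ under $\mu$. Coverage then puts every $\tilde z(y)$ within $\sqrt C\eta=K^{-6k}$ of $E$.

Let $z(y)$ be the projection of $\tilde z(y)$ onto $E$, and take one such projection as the origin. All $z(y)$ and $c_j$ lie in the unit ball. Separated responses remain at distance at least $\sqrt2/K-2K^{-6k}\ge1/K$. If $j(y)$ denotes the band of $y$, then $\mathbb E_\mu\|z(y)-c_{j(y)}\|^2\le M\eta^2$.

Suppose there are more than $N$ separated responses. Apply Lemma 3 to their images and the points $c_j$. The resulting $p(z(y))$ has degree at most $k$ in $\phi(x,y)$, so coverage gives

$$\tfrac12\le\max_y|p(z(y))|\le\sqrt{C\,\mathbb E_\mu p(z(y))^2}\le\sqrt C\,K^{5k}\sqrt M\,\eta\le K^{-1/2}.$$

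This contradicts $K\ge24$. ∎

For the next two lemmas, let $\mathbb E_t$ condition on the earlier rounds and on $x_t$. The squared Hellinger distance between two label distributions is

$$h(a,b)=1-\sqrt{\sigma(a)\sigma(b)}-\sqrt{\sigma(-a)\sigma(-b)}\ \ge\ \tfrac12(\sigma(a)-\sigma(b))^2 .$$

Put $h_t(\theta)=\mathbb E_t\,h(\langle\theta,\psi_t\rangle,\langle\theta^*,\psi_t\rangle)$. Put $g_t(\theta)=G_t(\theta)-G_t(\theta^*)$ on optimistic rounds and $g_t=0$ on coverage rounds. Write $\bar h_t$ and $\bar g_t$ for the averages under $\nu_t$, which is defined in every round.

**Lemma 4 (Likelihood comparison).** *With probability at least $1-3/T$, all of the following hold:*

1. *$\theta^*\in\Theta_t$ for all $t\le T+1$.*
2. *$\sum_{s<t}h_s(\theta)\le\frac32\iota$ for all $t$ and all $\theta\in\Theta_t$.*
3. *$\sum_{t\le T}(\bar h_t/e-\alpha\bar g_t)\le\iota+\alpha^2T$.*

**Proof.** Let $\Lambda_t(\theta)=L_t(\theta)-L_t(\theta^*)$. We have $\mathbb E_te^{\Lambda_t-\Lambda_{t-1}}=1$ and $\mathbb E_te^{(\Lambda_t-\Lambda_{t-1})/2}=1-h_t$. Hence $e^{\Lambda_t}$ and $\exp(\Lambda_t/2+\sum_{s\le t}h_s)$ are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-2/T$ both stay at most $e^\iota$ for all $\theta$. The first bound gives claim 1. Then $\Lambda_{t-1}\ge-\iota$ on $\Theta_t$, and the second bound gives claim 2.

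Let $\Phi_t=\sum_{\theta\in\Theta_t}\exp(\Lambda_{t-1}(\theta)/2+\alpha\sum_{s<t}g_s(\theta))$. The sets $\Theta_t$ are nested and $|\alpha g_t|\le1$, so

$$\mathbb E_t\frac{\Phi_{t+1}}{\Phi_t}\le\mathbb E_{\nu_t}\big[e^{\alpha g_t}(1-h_t)\big]\le1+\alpha\bar g_t+\alpha^2-\bar h_t/e .$$

Thus $\Phi_{T+1}\exp\sum_t(\bar h_t/e-\alpha\bar g_t-\alpha^2)$ has mean at most $|\Theta|$. It exceeds $e^\iota$ with probability at most $1/T$. Claim 1 implies $\Phi_{T+1}\ge1$, which gives claim 3. ∎

**Lemma 5 (Decoupling).** *On an optimistic round with $\theta^*\in\Theta_t$,*

$$\mathbb E_{\theta\sim\nu_t}\big[W_{t,\theta}(y_\theta)-W_{t,\theta^*}(y_\theta)\big]\le\sqrt{D\bar h_t}.$$

**Proof.** A maximal separated set partitions $\mathcal Y$ into at most $N$ sets of $b_t$-diameter at most $2$. Refine them into at most $N(S+1)$ cells on which $r^*$ varies by at most $1$. Fix $y'$ and write $\psi_y=\psi(x_t,y,y')$. Then

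$$e_\theta(y):=\sigma(\langle\theta,\psi_y\rangle)-\sigma(\langle\theta^*,\psi_y\rangle)=\kappa_\theta(y)\langle\theta-\theta^*,\psi_y\rangle,$$

where $\kappa_\theta(y)=\int_0^1\sigma'(\langle\theta^*+s(\theta-\theta^*),\psi_y\rangle)\,ds$. For $\theta\in\Theta_t$, the argument of $\sigma'$ varies by at most $3$ within a cell. Since $|(\log\sigma')'|\le1$, the slope $\kappa_\theta$ varies there by a factor of at most $e^3$.

Define vectors with one block for each cell $c$:

$$a_\theta=\big((\theta-\theta^*)\min_{y\in c}\kappa_\theta(y)\big)_c,\qquad v_y=\big(\mathbf 1\{y\in c\}\psi_y\big)_c .$$

Their dimension is $n\le dN(S+1)$, and $|\langle a_\theta,v_y\rangle|\le|e_\theta(y)|\le e^3|\langle a_\theta,v_y\rangle|$. Let $\Gamma=\mathbb E\,v_{y_\theta}v_{y_\theta}^\top$, and let $\theta'$ be an independent copy of $\theta$. By Cauchy–Schwarz,

$$\mathbb E|\langle a_\theta,v_{y_\theta}\rangle|\le\sqrt{\mathbb E\|v_{y_\theta}\|^2_{\Gamma^+}\ \mathbb E\|a_\theta\|_\Gamma^2}\le\sqrt{n\,\mathbb E\langle a_\theta,v_{y_{\theta'}}\rangle^2}.$$

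Hence $\mathbb E\,e_\theta(y_\theta)\le e^3\sqrt{n\,\mathbb E\,e_\theta(y_{\theta'})^2}$. The played response has the law of $y_{\theta'}$. Averaging over $y'$ and applying Jensen's inequality therefore gives the bound $\sqrt{2e^6n\bar h_t}\le\sqrt{D\bar h_t}$. ∎

The last lemma underlies all three lower bounds.

**Lemma 6 (Hidden response).** *Split the prompts into $J\le T$ groups of equal probability. Let the list $\mathcal V_0,\mathcal W,\mathcal V_1,\mathcal V_2,\dots$ partition $\mathcal Y$, with $|\mathcal W|=n$. Suppose parameters $\theta_0$ and $\theta_{j,w}$, for $j\le J$ and $w\in\mathcal W$, satisfy the following at every prompt.*

- *Under each parameter, the reward is constant on each $\mathcal V_i$.*
- *Under each parameter, rewards in an earlier set of the list exceed rewards in a later set by at least $\log(20T)$. The only exception is that, under $\theta_{j,w}$ and in group $j$, the response $w$ is moved to a set of its own at the front.*
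- *The frozen sampler has $\mu(\mathcal V_0)\ge1/2$ and $\mu(\mathcal W)\le1/(20T)$.*

*Let $\theta^*$ be $\theta_0$ with probability $1/2$, and a uniform $\theta_{j,w}$ otherwise. Then every learner has expected regret at least $\frac1{25}\min\{\lfloor T/J\rfloor,nJ\}$.*

**Proof.** Let $\varepsilon=1/(20T)$. Comparing win rates against $\mathcal V_0$ shows that two kinds of play each cost at least $\frac12(\frac12-\varepsilon)\ge\frac15$. One is playing in $\mathcal W$ under $\theta_0$. The other is playing anything but $w$ in group $j$ under $\theta_{j,w}$.

Let $a_{j,w}$ be the probability under $\theta_0$ that $w$ is ever played in group $j$, and let $a$ be the average of these probabilities. The regret under $\theta_0$ is at least $anJ/5$.

Couple the runs under $\theta_0$ and $\theta_{j,w}$ until $w$ is played in group $j$. If $y_t'\notin\mathcal W$, the two label probabilities either both equal $1/2$, or both lie within $\varepsilon$ of the same endpoint of $[0,1]$. So the coupling fails with probability at most $2T\varepsilon=0.1$. Group $j$ occurs at least $\lfloor T/J\rfloor$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean.

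The regret under $\theta_{j,w}$ is therefore at least $(0.4-a_{j,w})_+\lfloor T/J\rfloor/5$. Averaging, and using $a+(0.4-a)_+\ge0.4$, proves the claim. ∎

### A.2 Proof of Theorem 1 and Corollary 1

If $\iota\ge DT$ the bound exceeds $T$, so assume $\alpha=\sqrt{\iota/(DT)}$. We bound the sum of the conditional expected regrets on the event of Lemma 4. The complement contributes at most $3$.

**Optimistic rounds.** By Lemma 5, the conditional regret of such a round is at most

$$-\bar g_t+\sqrt{D\bar h_t}\le-\bar g_t+\frac{\bar h_t}{e\alpha}+\alpha D .$$

By claim 3 of Lemma 4, these terms sum to at most $\iota/\alpha+\alpha T+\alpha DT\le3\sqrt{DT\iota}\le100\sqrt{dNST\iota}$.

**Coverage rounds.** Each costs at most $1$, so it suffices to count them. Let $A_t$ be the matrix of Lemma 1 for $x_t$ and $\mu_t$. For $|a|\le\ell$ and $|\Delta|\le2S$,

$$|\sigma(a+\Delta)-\sigma(a)|\ge\tfrac14e^{-\ell-1}\min\{1,|\Delta|\}\ge\frac{e^{-\ell}|\Delta|}{8eS}.$$

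On a coverage round it follows that $\|\theta-\theta^*\|_{A_t}^2\le1000S^2e^{2\ell}h_t(\theta)$. Let $V_t$ be $I$ plus the sum of $A_s$ over coverage rounds $s\le t$, and let $B=1500S^2e^{2\ell}\iota$. Claim 2 of Lemma 4 gives

$$\|\theta-\theta^*\|^2_{V_{t-1}}\le4S^2+B\le2B\qquad\text{for all }\theta\in\Theta_t.$$

On a coverage round, some $\theta\in\Theta_t$ has $\|\theta-\theta^*\|_{A_t}^2>\tau$. Otherwise $b_t\le2\max_{u\in\mathcal U}\langle u,\psi\rangle$, and Lemma 1 would make the round optimistic. Each coverage round therefore multiplies $\det V_t$ by at least $1+\tau/(2B)$. Since $\det V_T\le(1+T)^d$, the number of these rounds is at most

$$\frac{4B}{\tau}\,d\log(1+T)\le C^2K^{31k}e^{2\ell}d\,\iota\log(1+T).$$

This proves Theorem 1.

For parts (a) and (b) of the corollary, use (1a) with $\ell=(S\log^kS)^{1/(k+1)}$ and $\ell=\frac14\log T$, respectively. In both cases $\log N=O_k((S/\ell)^{1/k}\log S)$. For part (c), use (1b) with $\ell=1$, $k=2\lceil16\log(4M)\rceil$ and the Kiefer–Wolfowitz design, for which $C\le(d+1)^k$. ∎

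### A.3 Proof of Theorem 2

Let $R=S/(12k^2)$, and let $q$ be the largest prime with $q^k\le R/(2\log(20T))$. Bertrand's postulate gives $q=\Theta_k((S/\log T)^{1/k})$. Since $\log T\le S^{0.9}$, we also have $\log q=\Omega_k(\log S)$.

By Bose and Chowla (1962), there are integers $b_1,\dots,b_q\in[1,q^k]$ such that distinct multisets of $k$ of them have distinct sums. For $k=1$ take $b_i=i$. Padding shows that the same holds for multisets of any one smaller size.

**Responses.** Put $\varepsilon=q^{-k}/(4k)$. Let $e_1,\dots,e_{q-1}$ be the standard basis of $\mathbb R^{q-1}$ and let $e_q=0$. Define

$$v_i=\big(-(k+4)-b_iq^{-k},\ \varepsilon e_i\big)\in\mathbb R^q,\qquad\mathcal V=\Big\{\sum_in_iv_i:\ n_i\in\mathbb Z_{\ge0},\ \sum_in_i\le k\Big\}.$$

Distinct points of $\mathcal V$ have first coordinates at least $q^{-k}$ apart. For equal $\sum_in_i$ this is the Bose–Chowla property, and otherwise they are at least $4$ apart.

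The unit ball of $\mathbb R^{q-2}$ contains at least $(q/2)^{(q-2)/2}$ points at pairwise distance at least $\sqrt{2/q}$. Lift them to a hemisphere in $\mathbb R^{q-1}$. This gives

$$n=\min\{T,\lceil(q/2)^{(q-2)/2}\rceil\}$$

unit vectors $w$ with pairwise inner products at most $1-1/q$. Let $\mathcal W$ consist of the points $(-1+\frac1{2q},w)$, and let $\mathcal Y=\mathcal V\cup\mathcal W$.

**Prompts and parameters.** Take $J=\lceil\sqrt{T/n}\rceil$ equally likely prompts. Assign them unit vectors $u_x$ in dimension $O(\log(2J))$ with $|\langle u_x,u_{x'}\rangle|\le1/2$ for $x\ne x'$. Normalized random sign vectors have this property with positive probability. If $J=1$, use dimension one. For $y=(a,v)$, set

$$\phi(x,y)=\frac{(a,\ u_x\otimes v)}{8k^2},\qquad\theta_0=8k^2R\,(1,0),\qquad\theta_{x,w}=8k^2R\,(1,u_x\otimes w).$$

The diameter of $\mathcal Y$ is at most $k(k+5)+2\le8k^2$, so $\|\psi\|\le1$. Also $\|\theta\|\le S$, $d=O(q\log T)=O(S)$ and $|\Theta|=nJ+1\le3T$.

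**Rewards.** Each reward has the form $R(a+\langle\xi,v\rangle)$. Here $\xi=w$ under $\theta_{x,w}$ at prompt $x$, and $\|\xi\|\le1/2$ in every other case. Consequently:

- The response $w$ has reward $R/(2q)$ when $\xi=w$.
- The origin has reward $0$.
- All other rewards on $\mathcal W$ lie in $[-2R,-R/(2q)]$.
- Nonzero points of $\mathcal V$ have reward at most $-4R$. They are ordered by first coordinate, with gaps at least $R(q^{-k}-2k\varepsilon)=R/(2q^k)$.

All these gaps are at least $\log(20T)$. Let $\mu$ put mass $1/2$ at the origin and spread the rest uniformly on $\mathcal V$. Lemma 6 applies with $\mathcal V_0=\{0\}$ and singleton sets $\mathcal V_i$. Since $\sqrt{T/n}\le J\le2\sqrt{T/n}$, it gives regret at least $\sqrt{nT}/100$. This is the claimed bound, because $q\log q=\Omega_k((S/\log T)^{1/k}\log S)$. If $\log T\le c_k(S\log^kS)^{1/(k+1)}$ with $c_k$ small, then $n=T$ and $J=1$.

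**Coverage.** The $v_i$ form a basis of $\mathbb R^q$. Since $1/\varepsilon\le S$ and $q\le S$, every vector of norm at most $2$ has coordinates $|t_i|=O(S^2)$ in this basis. This includes the points of $\mathcal W$. The polynomials

$$\binom{k-\sum_it_i}{k-\sum_in_i}\prod_i\binom{t_i}{n_i},\qquad\sum_in_i\le k,$$

have degree at most $k$. Each equals $1$ at its own point of $\mathcal V$ and $0$ at the others. There are $\binom{q+k}{k}$ of them, so they form a Lagrange basis for degree $k$. They are bounded by $S^{O_k(1)}$ on $\mathcal Y$, and each point of $\mathcal V$ has mass at least $S^{-O_k(1)}$. As $\phi(x,\cdot)$ is linear, $\mu$ is $(k,S^{O_k(1)})$-covering.

**Diversity.** Let $J=1$. For any learner, $\mathbb E\,\psi_t\psi_t^\top\succeq\mathrm{Cov}_\mu(\phi)$ conditionally on the past. A unit vector $u=\sum_it_iv_i$ satisfies $1=\sum_it_i\langle u,v_i\rangle$, so $|\langle u,v_i\rangle|\ge S^{-O(1)}$ for some $i$. Both $0$ and $v_i$ have mass at least $S^{-O_k(1)}$. Hence $\mathrm{Cov}_\mu(\phi)\succeq S^{-O_k(1)}I$. ∎

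### A.4 Proof of Theorem 3

**Part (a).** Let $k\ge3$, $q=2^k$ and $m=(k+1)q$. Let $p\in[8m,16m]$ be prime. Fix distinct points $t_{i,j}\in\mathbb F_p$ for $0\le i\le k$ and $1\le j\le q$.

*Features.* A response is a pair $(v,w)$, where $v\in\mathbb F_p[X]$ has degree at most $k$ and $w\in\{1,\dots,q\}^k$. Put $w_0=q$. Let $\chi(v,w)\in\{0,1\}^{mp}$ be the indicator vector of

$$\{(i,j,v(t_{i,j})):\ 0\le i\le k,\ j\le w_i\}.$$

Set $\phi=\chi\otimes\chi/(2m)$. Then $\|\psi\|\le1$.

Given a polynomial $u$ of degree at most $k$, define $z_i=\sum_j\chi_{i,j,u(t_{i,j})}$. If $v=u$, then $z=(q,w)$. If $v\ne u$, the two polynomials agree at no more than $k$ points, so $z$ lies in

$$\mathcal Z=\Big\{z\in\mathbb Z_{\ge0}^{k+1}:\sum_iz_i\le k\Big\},\qquad|\mathcal Z|=\binom{2k+1}{k}\le q^2 .$$

*Rewards.* The map $z\mapsto(q-z_0)z$ is injective on $\mathcal Z$, because $z_0(q-z_0)$ is strictly increasing for $z_0\le k\le q/2$. Draw $\lambda$ uniformly from $\{1,\dots,q^4\}^{k+1}$ and put $I(z)=(q-z_0)\langle\lambda,z\rangle$. Two distinct points of $\mathcal Z$ collide under $I$ with probability at most $q^{-4}$. We can therefore fix $\lambda$ so that $I$ is injective on $\mathcal Z$.

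For each $u$, include in the class the rewards $F(z)-3q^5I(z)$, where $F$ is one of

$$F_0(z)=-z_0^2,\qquad F_w(z)=z_0^2-2\sum_{i=1}^k(qz_i-w_iz_0)^2\quad(w\in\{1,\dots,q\}^k).$$

These rewards are quadratic in $\chi$ with no constant term. Since $\chi$ is binary, they are linear in $\phi$. The dimension and all coefficients are at most $q^{O(1)}$. Taking $k=\lfloor c_0\log S\rfloor$ for a small absolute $c_0$ ensures $d\le S$, $\|\theta\|\le S$ and $\log|\Theta|=O(\log^2S)$.

Fix $u$, and let $\mathcal W=\{(u,w)\}_w$. Group the other responses by their value of $z$, with $\mathcal V_0=\{z=0\}$. On every response $|F|\le q^2+2kq^4\le q^5$, and $I=0$ on $\mathcal W$. Consequently:

- Under $F_w$, the response $(u,w)$ has reward $q^2$.
- The set $\mathcal V_0$ has reward $0$.
- All other rewards on $\mathcal W$ lie in $[-q^5,-q^2]$.
- The remaining groups have reward at most $-2q^5$. They are ordered by $I$, with gaps at least $q^5$.

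For $T\le q^k=2^{k^2}$, all gaps are at least $q^2\ge\log(20T)$.

*The sampler.* Fix any $\mu$ and draw $u$ uniformly. A given response has $z\ne0$ with probability at most $m/p\le1/8$, and lies in $\mathcal W$ with probability $p^{-k-1}$. By Markov's inequality, with probability at least $1/4$ both

$$\mu(\mathcal V_0)\ge\tfrac12\qquad\text{and}\qquad\mu(\mathcal W)\le2p^{-k-1}\le\frac1{20T}$$

hold. For such $u$, Lemma 6 with $J=1$ and $n=q^k$ gives expected regret at least $T/25$. Regret is always nonnegative, so averaging over $u$ gives $T/100$. The prior does not depend on $\mu$, so the bound also holds for a randomly chosen sampler.

**Part (b).** Let $d=\lceil S\rceil$ and $R=S/8$. The prompt $x$ is uniform on the signed standard basis vectors of $\mathbb R^{d-1}$. Take $n=\lceil e^{cS}\rceil$ unit vectors $w\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. These exist for small $c$.

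At prompt $x$, the responses have features $0$, $(-4,x)/5$, and $(-3/4,w)/5$ for each $w$. The sampler is uniform on the first two. Set $\theta_0=5R(1,0)$ and $\theta_w=5R(1,w)$. Then $\|\psi\|\le1$ and $\|\theta\|\le S$.

Under $\theta_w$, response $w$ has reward $R/4$. In every other case, the responses indexed by the unit vectors have reward in $[-7R/4,-R/4]$. The first response has reward $0$, and the second at most $-3R$. For small $c$ and $T\le e^{cS}$, we have $R/4\ge\log(20T)$. Lemma 6 with a single group of prompts gives regret at least $T/25$.

Finally, for every learner,

$$\mathbb E[\psi_t\psi_t^\top\mid\text{earlier rounds}]\succeq\mathbb E_x\mathrm{Cov}_\mu(\phi)=\frac1{100}\,\mathrm{diag}\Big(16,\ \frac{I_{d-1}}{d-1}\Big)\succeq\frac{I}{100d}.\qquad∎$$
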